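# Cumulative Rank in Infinitely Many-Armed Bandits: Adaptation at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with infinitely many arms, the rank of an arm is the fraction of the reservoir lying above it. Pilliat showed that one algorithm can recommend an arm of small rank for every reservoir, bounded or not. Cumulative regret admits no such adaptation. We ask what happens for the *cumulative rank*, the sum of the ranks of all pulled arms, and show that adaptation becomes possible. An anytime algorithm, **RISE**, which knows only the noise level, is within a factor $O(\log T(\log\log T)^2)$ of the best strategy designed for the true reservoir under Gaussian noise. This holds for every reservoir and every horizon $T$, and a factor of order $\log T$ is unavoidable. The guarantee extends to every known doubling function of the rank. The price can be polynomial if this function is unknown or not doubling. We also compute the optimal cumulative rank for the standard reservoirs. For Beta reservoirs the transition occurs at $\alpha=1$ instead of $\alpha=1/2$, and heavy Pareto tails produce a plateau.

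## 1 Introduction

A learner with more arms than it can try must decide how long to keep searching. If only its recommendation is scored, searching is free. Pilliat [17] treats this problem for all reservoirs at once by scoring the recommendation through its rank. If every pull is scored, searching has a cost, and cumulative regret cannot be optimized without prior information on the reservoir [7]. Cumulative criteria are set aside in [17] for this reason. We ask whether the obstruction remains when the pulls are also scored by rank.

Formally, arm $a\in\{1,2,\dots\}$ produces the rewards
$$X_{a,s}=\lambda_{\gamma(a)}+\varepsilon_{a,s},\qquad s\ge1 .$$
The rank $\gamma(a)$ is uniform on $(0,1)$ and unobserved. The reservoir is an arbitrary nonincreasing function $\lambda:(0,1)\to\mathbb R$. Given $\gamma(a)$, the noise variables are independent, centered and $\zeta^2$-sub-Gaussian, where $\zeta>0$ is known. The pairs $(\gamma(a),(\varepsilon_{a,s})_s)$ are i.i.d. across arms, so we may assume that new arms are taken in order. *Gaussian noise* means that the $\varepsilon_{a,s}$ are i.i.d. $\mathcal N(0,\zeta^2)$ and independent of the ranks.

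A *loss* is a nondecreasing function $\ell:[0,\infty)\to[0,1]$ equal to $1$ on $[1,\infty)$. For an integer $d\ge1$, it is *$d$-doubling* if $\ell(sx)\le s^d\ell(x)$ for all $s\ge1$ and $x\ge0$. An algorithm that pulls $\hat a_1,\hat a_2,\dots$ incurs
$$L_T=\mathbb E\sum_{t=1}^T\ell\big(\gamma(\hat a_t)\big).$$
The main case is $\ell(x)=x$ on $[0,1]$, where we call $L_T$ the *cumulative rank*. It is the expected number of rounds in which a blindly drawn arm would outrank the learner's choice. Unlike regret, it is defined for unbounded reservoirs.

**Definition 1** (Price of adaptation). Under Gaussian noise, let $L^*_T(\lambda)$ be the infimum of $L_T$ over all algorithms, which may depend on $\lambda$ and $T$. The price of adaptation is
$$\Pi_T(\ell)=\inf_{\text{algorithms}}\ \sup_\lambda\ \frac{L_T(\lambda)}{L_T^*(\lambda)},$$
where the algorithm may depend on $\ell$, $\zeta$ and $T$, but not on $\lambda$.

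Our goal is to determine the growth of $\Pi_T$.

### 1.1 Related Work

For the uniform reservoir, cumulative rank and cumulative regret coincide. With Bernoulli rewards, this case was solved in [2, 3]. Regret for reservoirs with a known polynomial tail is studied in [5, 18]. Chan and Hu [5] also tune their algorithm from the observed losses when the best possible mean is known, and analyze an idealized version of that rule.

De Heide et al. [7] prove that near-optimal regret for one proportion of optimal arms forces polynomial regret for smaller proportions. Similar obstructions appear in [12, 16, 19]. Chaudhuri and Kalyanakrishnan [6] obtain sublinear *quantile regret* for every reservoir. Their criterion is a difference in rewards from a fixed quantile, and their bound is a worst-case one rather than a comparison with the optimum for each reservoir.

Adaptation is well established in pure exploration [4, 13, 15, 17], and quantile targets are studied in [1, 9]. The closest work is [17], from which we take the model and the use of ranks. Its algorithm OSE keeps spending a fraction of order $1/\log t$ of its pulls on the first arm, so its cumulative rank is almost linear. We are not aware of an earlier study of cumulative rank for general reservoirs.

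### 1.2 Contributions

First, we show that the price of adaptation for cumulative rank is $(\log T)^{1+o(1)}$. The upper bound is achieved by one anytime algorithm and requires no regularity or boundedness of the reservoir.

Second, we identify what the learner needs to know. The upper bound holds for every known doubling loss, and dropping either hypothesis can make the price polynomial. Regret is itself a function of the rank, but that function depends on the unknown reservoir. This explains why our result is compatible with [7].

Finally, we give a formula for $L_T^*$ up to a factor $\log\log T$ and evaluate it on the three families considered in [17].

### 1.3 Technical Overview

A learner cannot bound its regret from data, because a much better arm may be too rare to have appeared. It can bound a rank. If a new arm passes a test with probability $p$, and all arms above some mean usually pass it, then those arms have rank $O(p)$. RISE uses observed pass rates to estimate the cost of its next pulls before making them. High-confidence estimates would cost further logarithms, so we control underestimation through negative moments of binomial counts.

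Several components are borrowed. The selection routine is median elimination [8] with an added cutoff, and its use at halving precisions follows [14]. New arms are injected at every round in [7], and moving rejection thresholds appear in [9, 11].

The lower bounds reduce to stopping problems for a single arm, a classical viewpoint in this model [2, 5]. To avoid losing a logarithm, we sum the changes of measure over all time scales. The inequality used for this is in the spirit of [10], and we prove it directly.

## 2 Main Result

Throughout, $T\ge16$. The letters $c,C$ denote positive universal constants, and $C_d$ depends only on $d$. Their values may change from line to line.

Define the clipped inverse squared gap by $w_T(\Delta)=T$ for $\Delta\le0$ and
$$w_T(\Delta)=1\vee\big(T\wedge\zeta^2/\Delta^2\big)\qquad\text{for }\Delta>0 .$$
Set
$$I(\rho)=\int_0^1\ell(\nu)\,w_T(\lambda_\rho-\lambda_\nu)\,\mathrm d\nu,\qquad \Phi_T=\inf_{0<\rho<1}\frac{I(\rho)}{\rho}. \tag{1}$$
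Letting $\rho\to1$ shows that $\Phi_T\le T$.

A learner aiming for rank $\rho$ tries about $1/\rho$ arms. It pulls an arm of rank $\nu$ about $w_T(\lambda_\rho-\lambda_\nu)$ times and pays $\ell(\nu)$ each time. Apart from truncations, $I(\rho)/\rho$ equals $\int\ell(\nu)G(\rho,\nu)\,\mathrm d\nu/\nu$, where $G$ is the rank-corrected inverse squared gap of [17].

**Theorem 2.1.** *Let $\ell$ be $d$-doubling. For every reservoir, every $\zeta^2$-sub-Gaussian noise and every $T$, the algorithm RISE of Section 3 satisfies*
$$L_T\le C_d\,\Phi_T\,\log T\,(\log\log T)^2 .$$

The next theorem shows that knowing the reservoir does not allow one to improve on $\Phi_T$ by more than a constant factor.

**Theorem 2.2.** *For every loss and every reservoir,*
$$\Phi_T/5000\ \le\ L_T^*\ \le\ C\,\Phi_T\log\log T .$$

The logarithm in Theorem 2.1 cannot be removed, even if the horizon is known.

**Theorem 2.3.** *Let $\ell(x)=x$, let the noise be Gaussian, and let $T$ be large enough. For every algorithm there is a two-point reservoir on which $L_T\ge c\,L_T^*\log T$.*

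Together, these three results answer our question.

**Corollary 2.4.** *For the cumulative rank and all large $T$,*
$$c\log T\ \le\ \Pi_T\ \le\ C\log T\,(\log\log T)^2 .$$
*The upper bound holds, with constant $C_d$, for every $d$-doubling loss.*

Neither hypothesis on the loss can simply be dropped.

**Proposition 2.5.** *Assume Gaussian noise.*

1. *For $\ell(x)=\mathbf 1\{x>1/2\}$, we have $\Pi_T(\ell)\ge cT^{1/3}$.*
2. *On the reservoir $\lambda_\nu=\zeta/\nu$, every algorithm has $L_T/L_T^*\ge cT^{1/12}/\log\log T$ for at least one of the losses $x$ and $x^2$.*

Proofs are in Appendix A. We leave open the iterated logarithms in Corollary 2.4, and we have not tuned the constants for practical use.

## 3 Algorithm

RISE runs in epochs with doubling budgets $R$. An epoch consists of levels $k=0,1,\dots$, and level $k$ works at precision $\sigma_k=\zeta2^{-k}$. Each completed level produces an arm, called the *leader*, and a *bar* $h_k$, intended to lie slightly below the leader's mean.

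The bars eliminate poor arms quickly. Their pass rates also estimate the ranks of the arms that survive. In the algorithm, $\hat A$ estimates the loss caused by one new arm and $\hat B$ the loss caused by the leader, both in units of $b$. A *block* is a group of new pulls of one arm, and a *block mean* uses those pulls only.

> **Algorithm 1: Rank-Informed Screening and Elimination (RISE)**
>
> **Input:** $\zeta$ and a $d$-doubling loss $\ell$.
>
> For each epoch $i=1,2,\dots$, forget all earlier arms and set
> $$R=2^i,\quad K=(d+1)(i+1)+3,\quad b=\lceil2\log(100K^2)\rceil,\quad n_j=b4^j,\quad h_{-1}=-\infty .$$
> For each level $k=0,1,\dots$ of the epoch:
>
> 1. **Budget.** Using the estimates $\hat p_j$ from level $k-1$, compute
> $$\hat A=1+\sum_{j=0}^{k-2}4^j\hat p_j\,\ell(\hat p_j),\qquad \hat B=1+\sum_{j=0}^{k-2}4^j\ell(\hat p_j).$$
> If $\hat B>R$, end the epoch. Otherwise set $m=\lfloor R/\hat A\rfloor$.
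> 2. **Screening.** Take $m$ new arms, and the current leader if $k\ge1$. Put each through tests $j=0,\dots,k-1$. Test $j$ is a block of $n_j$ pulls, after which the arm is discarded if its block mean is below $h_j$. Let $\mathcal S_1$ be the set of survivors.
> 3. **Pass rates.** For $0\le j\le k-1$, set $\hat p_j=(s_j+1)/(m+1)$, where $s_j$ counts the new arms that passed tests $0,\dots,j$.
> 4. **Selection.** For $r=1,2,\dots$:
>    - If $\mathcal S_r$ is empty, end the epoch.
>    - Give each arm of $\mathcal S_r$ a block of $16r^5n_k$ pulls.
>    - If $|\mathcal S_r|=1$, make this arm the leader, call its block mean $\hat\mu$, and go to step 5.
>    - Otherwise keep the $\lceil|\mathcal S_r|/2\rceil$ arms with the highest block means. Those whose block mean is at least $h_{k-1}$ form $\mathcal S_{r+1}$.
> 5. **New bar.** Set $h_k=\max\{h_{k-1}+4\sigma_k,\ \hat\mu-6\sigma_k\}$.

There is no separate exploitation phase. Blocks grow geometrically, so the deep levels consist of long runs on arms that have passed many tests. An epoch ends when these runs are predicted to exceed its budget.

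## 4 Implications of the Main Theorem

In this section $\ell(x)=x$. By Theorems 2.1 and 2.2, $\Phi_T$ gives both the optimal cumulative rank and that of RISE, up to logarithmic factors.

### 4.1 Reservoirs with a Bounded Density

**Corollary 4.1.** *Every reservoir satisfies $\Phi_T\ge\sqrt T/2$. If the arm means have a density bounded by $D$, then*
$$\Phi_T\le C\sqrt{T(1+\zeta^2D^2\log T)} .$$

*Proof.* We have $1\le w_T\le T$, and $w_T(\lambda_\rho-\lambda_\nu)=T$ for $\nu\le\rho$. Hence
$$\frac{T\rho^2\vee1}{2}\le I(\rho)\le2T\rho^2+\int_{2\rho\wedge1}^1\nu\,w_T(\lambda_\rho-\lambda_\nu)\,\mathrm d\nu. \tag{2}$$
The left inequality gives the first claim.

The density bound gives $\lambda_\rho-\lambda_\nu\ge\nu/(2D)$ for $\nu\ge2\rho$. The integral in (2) is then at most $1+4\zeta^2D^2\log(1/\rho)$. Take $\rho^2=(1+\zeta^2D^2\log T)/T$ if this is below $1$, and use $\Phi_T\le T$ otherwise. ∎

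Thus uniform, Gaussian, exponential and Cauchy reservoirs all have optimal cumulative rank $\sqrt T$, up to logarithms.

### 4.2 Applications to Various Distribution Types

Table 1 assumes $\zeta\ge1$. Its implicit constants depend only on $\alpha$.

| Reservoir | $\lambda_\nu$ | Order of $\Phi_T$, to be capped at $T$ |
|---|---|---|
| Bernoulli, $\eta_0\le1/2$ | $u\mathbf 1\{\nu<\eta_0\}$ | $T\eta_0+(1\vee\zeta^2/u^2)/\eta_0$ |
| Beta, $\alpha<1$ | $1-\nu^\alpha$ | $\zeta\sqrt T$ |
| Beta, $\alpha=1$ | $1-\nu$ | $\zeta\sqrt{T\log(e+T/\zeta^2)}$ |
| Beta, $\alpha>1$ | $1-\nu^\alpha$ | $T(\zeta^2/T)^{1/(2\alpha)}$ |
| Pareto, $\alpha<1/2$ | $\nu^{-\alpha}$ | $\sqrt T\vee T(\zeta^2/T)^{1/(2-2\alpha)}$ |
| Pareto, $\alpha\ge1/2$ | $\nu^{-\alpha}$ | $\sqrt T\vee\zeta^{1/\alpha}$ |

*Table 1: The benchmark $\Phi_T$ for the cumulative rank.*

**Bernoulli.** We have $I(\rho)\asymp T\eta_0^2+w_T(u)$ for $\rho<\eta_0$, and $I(\rho)=T/2$ otherwise. The linear term arises because tied arms have distinct, unidentifiable ranks. An arm of the top atom costs $\eta_0/2$ per pull on average.

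**Beta.** The gap $\lambda_\rho-\lambda_\nu$ is at most $\nu^\alpha$, and at least $(1-2^{-\alpha})\nu^\alpha$ when $\nu\ge2\rho$. With (2), this gives
$$I(\rho)\asymp T\rho^2+J,\qquad J=\int_0^1\nu\,(T\wedge\zeta^2\nu^{-2\alpha})\,\mathrm d\nu .$$
Hence $\Phi_T\asymp\sqrt{TJ}$, and evaluating $J$ gives the three rows. For recommendations, the transition is at $\alpha=1/2$ [4, 17]. Here it moves to $\alpha=1$, because the arms that are hardest to eliminate are also the cheapest to pull.

**Pareto.** The gap is at most $\rho^{-\alpha}$, and at least $(1-2^{-\alpha})\rho^{-\alpha}$ when $\nu\ge2\rho$. Therefore
$$\Phi_T\asymp T\wedge\inf_{0<\rho<1}\big(T\rho+\rho^{-1}+\zeta^2\rho^{2\alpha-1}\big).$$
For $\alpha<1/2$, the last two terms decrease in $\rho$, and we balance them against the first. For $\alpha\ge1/2$, their sum is always at least $\zeta^{1/\alpha}$, and we take $\rho=T^{-1/2}\wedge\zeta^{-1/\alpha}$.

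In the second case, $\Phi_T$ grows linearly until $T\asymp\zeta^{1/\alpha}$. It then stays at the same order until $T\asymp\zeta^{2/\alpha}$, and afterwards grows as $\sqrt T$. The plateau occurs because the first arm to emerge from the noise is good enough to be used for a long time.

## Appendix A: Proofs

### A.1 Probabilistic Tools

Fix an epoch and put $\delta=e^{-b/2}$. Then $K\ge7$ and $\delta\le1/(100K^2)$. By sub-Gaussianity, the mean of a block of at least $n_j$ pulls deviates by $\sigma_j$ in a given direction with probability at most $\delta$. Whenever we condition on the past, we include the ranks of the arms already drawn.

Say that a level is *run* if it passes the budget check. In that case $1\le\hat A\le\hat B\le R$, so $1\le m\le R$ and all its estimates satisfy $\hat p_j\ge1/(2R)$. Doubling gives $\ell(x)\ge x^d$ on $[0,1]$. If a level $k\ge2$ is run, it follows that $4^{k-2}(2R)^{-d}\le R$. Hence **only levels $k<K$ can be run**.

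The bars always satisfy
$$h_{j+1}\ge h_j+2\sigma_j. \tag{3}$$
Given $h_0,\dots,h_j$, let $p_j$ be the probability that a new arm passes tests $0,\dots,j$, and set $p_{-1}=1$. The following lemmas are proved in Appendix B.

**Lemma A.1.** *An arm with mean at least $h_j+\sigma_j$ passes tests $0,\dots,j$ with probability at least $1-K\delta$. Moreover, $\nu>2p_j$ implies $\lambda_\nu<h_j+\sigma_j$.*

**Lemma A.2.** *Selection at level $k$ uses at most $C|\mathcal S_1|n_k$ pulls. Suppose that $\mathcal S_1$ is nonempty, with largest mean $x\ge h_{k-1}+\sigma_k$. Then, with conditional probability at least $1-6\delta$, selection returns a leader whose mean $\mu$ satisfies $\mu\ge x-\sigma_k$ and $|\hat\mu-\mu|\le\sigma_k$.*

**Lemma A.3.** *Let $s\sim\mathrm{Bin}(m,p)$ and $\hat p=(s+1)/(m+1)$. Then $\mathbb E(p/\hat p)^q\le q!$ for every integer $q\ge1$, and $\mathbb P(s\ge2mp+b)\le\delta$.*

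The last two lemmas are used for the lower bounds.

**Lemma A.4.** *Let $W$ be a random walk with $\mathcal N(0,1)$ steps, and let $\tau\ge1$ be a bounded stopping time. Then*
$$z_k=4^k\,\mathbb E\Big[\mathbf 1\{\tau>4^k\}\exp\big(2^{-k}|W_{4^k}|\big)\Big]\qquad\text{satisfies}\qquad\sum_{k\ge0}z_k\le200\,\mathbb E\tau .$$

**Lemma A.5.** *Let $\zeta=1$ and $0<u\le1$. Suppose that $\lambda_\nu\ge y+u$ for $\nu<\rho$ and $\lambda_\nu\le y$ for $\nu\ge\rho$. Some algorithm knowing $y$ and $u$ makes at most $C/(\rho u^2)$ expected pulls of arms of rank at least $\rho$.*

### A.2 Analysis of the Procedure, Proof of Theorem 2.1

Steps 1 and 2 bound the expected loss of every epoch, whether or not its estimates are accurate. Steps 3 and 4 show that an epoch with enough budget is likely to last at least $T$ rounds.

**Step 1: The pass probabilities control the loss of a level.**
Condition on the past at the start of a level $k$ that is run. Define $A$ and $B$ like $\hat A$ and $\hat B$, with $p_j$ in place of $\hat p_j$. We claim that the conditional expected loss of the level is at most
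$$C_d\,b\,(mA+B). \tag{4}$$
For $k\le1$, the level has at most $Cb(m+1)$ pulls, which suffices.

Let $k\ge2$. The *type* of an arm of rank $\nu$ is the largest $j\in\{-1,\dots,k-2\}$ with $\nu\le2p_j$. A pull of an arm of type $j$ costs at most $2^d\ell(p_j)$. A new arm has type $j$ with probability at most $2p_j$.

By Lemma A.1 and (3), an arm of type $j\le k-3$ has mean less than
$$h_{j+1}+\sigma_{j+1}\le h_{j+2}-\sigma_{j+1}.$$
From test $j+2$ onwards, including selection, each of its blocks has at least $n_{j+2}$ pulls. It receives another block in this level only if its block mean is at least $h_{j+2}$. This has conditional probability at most $\delta\le1/128$. Successive blocks grow by a factor of at most $64$, so the expected number of pulls of this arm is at most $3n_{j+2}=48b4^j$.

An arm of type $k-2$ receives at most $n_k$ pulls in screening. During selection, all such arms together receive at most $C|\mathcal S_1|n_k$ pulls, and $\mathbb E|\mathcal S_1|\le mp_{k-2}+1$. Summing over the types, the $m$ new arms and the leader proves (4).

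**Step 2: The loss of an epoch is controlled by its budget.**
If level $k$ is run, then $m\le R/\hat A$ and $\hat B\le R$. Hence
$$mA+B\le R\,\big(A/\hat A+B/\hat B\big).$$
Both ratios equal $1$ when $k\le1$.

For $k\ge2$, condition on the past just before the screening of level $k-1$. The bars $h_0,\dots,h_{k-2}$ and the number of new arms at that level are then fixed. Each count $s_j$ is binomial with success probability $p_j$.

Write $A=\sum_j A_j$ and $\hat A=\sum_j\hat A_j$ term by term, including the constant term. The Cauchy–Schwarz inequality gives
$$\frac A{\hat A}\le\sum_j\frac{A_j}{A}\cdot\frac{A_j}{\hat A_j}.$$
For the constant term, $A_j/\hat A_j=1$. For the others, monotonicity and doubling give $A_j/\hat A_j\le1+(p_j/\hat p_j)^{d+1}$. By Lemma A.3, $\mathbb E[A/\hat A]\le1+(d+1)!$, and the same argument applies to $B/\hat B$.

At most $K$ levels are run, so
$$\mathbb E[\text{total loss of the epoch}]\le C_d\,bKR. \tag{5}$$

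**Step 3: A deterministic envelope for the pass rates.**
Fix $T$ and let $k_T=\lceil\log_4T\rceil$. Note that $\Phi_T\ge\int_0^1\ell\ge1/(d+1)$. Choose $\rho$ with $I(\rho)\le2\rho\Phi_T$, and write $\theta=\lambda_\rho$.

Let $q_{-1}=1$. For $j\ge0$, let $q_j$ be the Lebesgue measure of $\{\nu:\lambda_\nu\ge\theta-9\sigma_j\}$, and put
$$\bar q_j=\max_{-1\le l\le j}8^{l-j}q_l\ \ge\ \rho .$$
With $\varphi(x)=x\ell(x)$, we claim that
$$U:=1+\sum_{j=0}^{k_T-2}4^j\varphi(\bar q_j)\le C_d\,\rho\,\Phi_T. \tag{6}$$

Since $\varphi(sx)\le s\varphi(x)$ for $s\le1$, we have $\varphi(\bar q_j)\le\sum_{l\le j}8^{l-j}\varphi(q_l)$. Exchanging the sums and using $\varphi(q_{-1})=1$ gives
$$U\le6\sum_{l=-1}^{k_T-2}4^l\varphi(q_l).$$
Doubling implies $\varphi(q)\le(d+1)\int_0^q\ell$. Moreover, if $\nu<q_l$ and $l\le k_T-2$, then $4^l\le81\,w_T(\theta-\lambda_\nu)$. Summing a geometric series,
$$\sum_{l=-1}^{k_T-2}4^l\,\mathbf 1\{\nu<q_l\}\le108\,w_T(\theta-\lambda_\nu).$$
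Thus $U\le648(d+1)I(\rho)$, which proves (6).

**Step 4: An epoch with enough budget lasts at least $T$ rounds.**
Assume that
$$R\ge2\cdot6^{d+1}\,b\,U/\rho. \tag{7}$$
Call level $k$ *good* if it is run, returns a leader of mean $\mu_k$, and satisfies:

- (a) $\mu_k\ge h_k+5\sigma_k$;
- (b) $h_k\ge\theta-8\sigma_k$;
- (c) its estimates obey $\hat p_j\le6\bar q_j$ for $0\le j\le k-1$.

Let $k\le k_T$, and condition on a past in which all earlier levels are good. We show that level $k$ is good with probability at least $1-3K\delta$.

*The level is run.* Property (c) at level $k-1$ and $\bar q_j\ge\rho$ give $\hat A\le6^{d+1}U$ and $\hat B\le6^dU/\rho\le R$. These bounds are trivial for $k\le1$. So the level is run, and (7) gives $m\ge b/\rho$.

*Property (a).* If $k\ge1$, the old leader survives screening except with probability $K\delta$, by Lemma A.1. Lemma A.2 then applies, and it always applies when $k=0$. Except with a further probability $6\delta$, we obtain $\mu_k\ge\hat\mu-\sigma_k$ and, when $k\ge1$,
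$$\mu_k\ge\mu_{k-1}-\sigma_k\ge h_{k-1}+9\sigma_k .$$
By the definition of $h_k$, these inequalities give (a).

*Property (b).* If $k\ge1$ and $\theta<h_{k-1}+\sigma_{k-1}$, then $h_k>\theta$ by (3). Otherwise, by Lemma A.1, each new arm has probability at least $\rho/2$ of having rank at most $\rho$ and surviving screening. At least one does so, except with probability $e^{-m\rho/2}\le\delta$. On the selection event used above, $\mu_k\ge\theta-\sigma_k$, and so $h_k\ge\hat\mu-6\sigma_k\ge\theta-8\sigma_k$.

*Property (c).* Let $l\le j\le k-1$. By (b) at level $l$, an arm of rank greater than $q_l$ has mean below $h_l-\sigma_l$. It passes test $l$ with probability at most $\delta\le1/16$. Classify a new arm of rank $\nu$ by the largest $l\in\{-1,\dots,j\}$ with $\nu\le q_l$. This gives
$$p_j\le\sum_{l=-1}^jq_l\,16^{l-j}\le2\bar q_j .$$
By Lemma A.3, except with probability $K\delta$, all $j\le k-1$ satisfy
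$$\hat p_j\le2p_j+\frac{b+1}{m}\le4\bar q_j+2\rho\le6\bar q_j .$$

The failure probabilities sum to at most $(2K+7)\delta\le3K\delta$. The first level among $0,\dots,k_T$ that is not good, if there is one, is run and therefore has index below $K$. Hence all these levels are good with probability at least $1-3K^2\delta\ge3/4$. On that event, level $k_T$ alone contains at least $n_{k_T}\ge T$ pulls.

**Step 5: Summing over epochs.**
Let $i_0$ be the least index such that (7) holds in all epochs $i\ge i_0$. In epoch $i$, we have $K\le C_d\,i$ and $b\le C_d\log(i+2)$. By (6) and $1/(d+1)\le\Phi_T\le T$,
$$i_0\le C_d\log T,\qquad 2^{i_0}\le C_d\,\Phi_T\log\log T .$$
Epochs use disjoint sets of arms and are independent. By Step 4, epoch $i$ starts within the first $T$ rounds with probability at most $4^{-(i-i_0)_+}$. This event depends only on earlier epochs. By (5),
$$L_T\le C_d\sum_{i\ge1}4^{-(i-i_0)_+}\,2^i\,i\log(i+2)\le C_d\,2^{i_0}\,i_0\log(i_0+2).$$
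The bounds on $i_0$ complete the proof. ∎

### A.3 The Informed Learner, Proof of Theorem 2.2

From here on, rescale so that $\zeta=1$. We keep the notation $k_T=\lceil\log_4T\rceil$. Steps 1 to 4 prove the lower bound.

**Step 1: Reduction to one arm.**
Let $\kappa=\Phi_T/(5000T)$, and let $N_a$ count the pulls of arm $a$ up to time $T$. Then
$$L_T-\kappa T=\sum_{a\le T}\mathbb E\big[(\ell(\gamma(a))-\kappa)N_a\big].$$
Fix the algorithm's internal randomness and the reward sequences of all other arms. Whether $N_a>n$ is then determined by the first $n$ rewards of arm $a$. So $N_a$ is either identically zero or a stopping time with values in $\{1,\dots,T\}$. It suffices to prove, for a single arm and every such stopping time, that
$$\mathbb E[(\ell(\gamma)-\kappa)\tau]\ge0. \tag{8}$$

**Step 2: A minimizing rule is monotone.**
Let $\Sigma_n$ be the sum of the first $n$ rewards. Given these rewards, the posterior density of $\gamma$ is proportional to $\exp(\Sigma_n\lambda_\nu-n\lambda_\nu^2/2)$. Increasing $\Sigma_n$ multiplies this density by a nonincreasing function of $\nu$, which makes $\gamma$ stochastically smaller.

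Consequently, $g_n(s)=\mathbb E[\ell(\gamma)\mid\Sigma_n=s]-\kappa$ is nonincreasing. Also, the law of $\Sigma_{n+1}$ given $\Sigma_n=s$ is stochastically increasing in $s$. By backward induction, the value functions
$$V_T=0,\qquad V_n(s)=\min\big\{0,\ g_n(s)+\mathbb E[V_{n+1}(\Sigma_{n+1})\mid\Sigma_n=s]\big\}$$
are nonincreasing.

The left side of (8) is minimized by the rule $\tau$ that continues while $V_n(\Sigma_n)<0$. This $\tau$ is a nondecreasing function of the rewards. Let $f(x)\in[1,T]$ be its expectation on an arm of mean $x$. Then $f$ is nondecreasing on $\mathbb R$.

**Step 3: Changing the mean at all scales.**
Fix $y\in\mathbb R$, and apply Lemma A.4 to $W_n=\Sigma_n-ny$ under mean $y$. This gives $\sum_kz_k\le200f(y)$.

For $j\le k$, the likelihood ratio of mean $y+2^{-k}$ to mean $y$ on the first $4^j$ rewards is at most $\exp(2^{-j}|W_{4^j}|)$. Under mean $y+2^{-k}$, the event $\{\tau>4^j\}$ therefore has probability at most $4^{-j}z_j$. Since
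$$\tau\le1+3\sum_{j<k}4^j\mathbf 1\{\tau>4^j\}+T\,\mathbf 1\{\tau>4^k\},$$
we get $f(y+2^{-k})\le601f(y)+T4^{-k}z_k$. Using $\sum_{k<k_T}4^k\le4T/3$ and $f\ge1$,
$$T+\sum_{k=0}^{k_T-1}4^{k+1}f(y+2^{-k})\le5000\,Tf(y). \tag{9}$$

**Step 4: Integration over the reservoir.**
For every $\Delta$,
$$w_T(\Delta)\le1+\sum_{k=0}^{k_T-1}4^{k+1}\mathbf 1\{\Delta\le2^{-k}\}.$$
For $v\in[0,T]$, let $\rho_v$ be the length of the initial interval $\{\rho:f(\lambda_\rho)>v\}$. For $\rho$ in this interval, (1) and the monotonicity of $f$ give
$$\rho\,\Phi_T\le I(\rho)\le\int_0^1\ell(\nu)\Big[1+\sum_{k=0}^{k_T-1}4^{k+1}\mathbf 1\{f(\lambda_\nu+2^{-k})>v\}\Big]\mathrm d\nu .$$
The right side therefore also bounds $\rho_v\Phi_T$. Integrate over $v\in[0,T]$, using $\int_0^T\rho_v\,\mathrm dv=\mathbb E\tau$ and (9):
$$\Phi_T\,\mathbb E\tau\le5000\,T\int_0^1\ell(\nu)f(\lambda_\nu)\,\mathrm d\nu=5000\,T\,\mathbb E[\ell(\gamma)\tau].$$
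This is (8).

**Step 5: The upper bound.**
Fix $\rho$ and let $b=\lceil2\log(8k_T+8)\rceil$. Try new arms one at a time, using blocks of sizes $b4^j$ for $j=0,\dots,k_T$. Abandon an arm when its $j$-th block mean is below $\lambda_\rho-2^{-j}$. Once an arm passes every block, the horizon has been reached.

An arm of rank at most $\rho$ passes every block with probability at least $7/8$. Hence at most $2/\rho$ arms are tried in expectation.

An arm with gap $\Delta=\lambda_\rho-\lambda_\nu$ passes each block satisfying $2^{1-j}\le\Delta$ with probability at most $1/8$. Its expected number of pulls is therefore at most $Cb\,w_T(\Delta)$. Wald's identity gives $L_T\le Cb\,I(\rho)/\rho$. Taking the infimum over $\rho$ concludes. ∎

### A.4 The Logarithmic Price, Proof of Theorem 2.3

**Step 1: A family of reservoirs.**
Let $H=T^{2/3}$ and $\mathcal K=\{k\ge0:4^k\le T^{1/6}\}$, so that $|\mathcal K|\asymp\log T$. For $k\in\mathcal K$, put $\rho_k=4^k/H\le T^{-1/2}$. In reservoir $k$, arms of rank below $\rho_k$ are called *high* and have mean $2^{-k}$. All other arms have mean $0$. By Lemma A.5,
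$$L_T^*\le T\rho_k+C4^k/\rho_k\le CH .$$

Fix an algorithm and consider its first $M=\lfloor H|\mathcal K|/1600\rfloor$ rounds. For large $T$ we have $M\le T$. Let $N_a$ count the pulls of arm $a\le M$ in these rounds. Let $E_k$ be the event that some high arm has $N_a>4^k$.

**Step 2: Comparison with pure noise.**
Let $\mathbb P_k$ be the law under reservoir $k$, and $\mathbb P_\circ$ the law when all means are zero. Define $\mathbb Q_k$ like $\mathbb P_k$, except that the rewards of a high arm have mean zero after its first $4^k$ pulls. The two runs can be coupled to agree until $E_k$ occurs, so $\mathbb P_k(E_k)=\mathbb Q_k(E_k)$.

Let $\Lambda_{a,k}=\exp\big(2^{-k}\sum_{s\le4^k}X_{a,s}-\frac12\big)$. Under $\mathbb Q_k$, the full table of rewards of arms $1,\dots,M$ has density $\prod_a(1-\rho_k+\rho_k\Lambda_{a,k})$ with respect to $\mathbb P_\circ$. Its $\chi^2$-divergence from $\mathbb P_\circ$ is
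$$\big(1+(e-1)\rho_k^2\big)^M-1\le e^{2M/T}-1=o(1).$$
The total variation distance is thus $o(1)$, uniformly in $k$.

Under $\mathbb Q_k$, given the table and the internal randomness, arm $a$ is high with probability at most $2\rho_k\Lambda_{a,k}$. Therefore
$$\mathbb P_k(E_k)\le\mathbb E_{\mathbb Q_k}\Big[1\wedge2\rho_k\sum_a\Lambda_{a,k}\mathbf 1\{N_a>4^k\}\Big]\le o(1)+\frac2H\sum_a4^k\,\mathbb E_\circ\big[\Lambda_{a,k}\mathbf 1\{N_a>4^k\}\big].$$

**Step 3: Some scale is neglected.**
Apply Lemma A.4 to each $N_a$ under $\mathbb P_\circ$, conditioning as in Step 1 of Section A.3. Since $\sum_aN_a=M$,
$$\sum_{k\in\mathcal K}\mathbb P_k(E_k)\le o(|\mathcal K|)+400M/H\le\big(\tfrac14+o(1)\big)|\mathcal K| .$$
For large $T$, some $k$ therefore has $\mathbb P_k(E_k)\le1/3$.

For this $k$, the expected number of pulls of high arms in the first $M$ rounds is at most $M/3+4^k\rho_kM\le M/2$. Given which arms are high, the ranks of the other arms are independent of the observations and have mean at least $1/2$. Hence $L_T\ge M/4\ge cH\log T\ge c\,L_T^*\log T$. ∎

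### A.5 Proof of Proposition 2.5

**Part 1.** We hide a small set of better arms, as in [7]. Let $\lambda_\nu=\mathbf 1\{\nu<1/2\}$. Lemma A.5 gives $L_T^*(\lambda)\le C$.

Suppose an algorithm has loss $Q$ on $\lambda$. The first pull of a new arm costs $1/2$ on average. So $Q\ge1/2$, and the algorithm tries at most $2Q$ arms in expectation.

Put $\eta=1/(8Q)$. Let $\lambda'$ equal $2$ on $(0,\eta)$, $1$ on $[\eta,\frac12+\eta)$, and $0$ elsewhere. Lemma A.5 gives $L_T^*(\lambda')\le C/\eta$.

Couple the two runs through the same ranks, noise and internal randomness. The reservoirs differ on a set of ranks of measure $2\eta$. The run on $\lambda$ meets this set with probability at most $4\eta Q=1/2$. So, with probability at least $1/2$, the run on $\lambda'$ never pulls an arm of mean $2$.

Under $\lambda'$, given all the means, each pull of an arm of mean at most $1$ costs at least $2\eta$ on average. Hence $L_T(\lambda')\ge\eta T$. The two ratios are at least $cQ$ and $cT/Q^2$, and the larger is at least $cT^{1/3}$.

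**Part 2.** If $2\rho\le\nu<1$, then $\lambda_\rho-\lambda_\nu\ge1$. Thus $I(\rho)/\rho\le2T\ell(2\rho)+1/\rho$. By Theorem 2.2, $L_T^*$ is at most $CT^{1/2}\log\log T$ for the loss $x$, and at most $CT^{1/3}\log\log T$ for the loss $x^2$.

Suppose the algorithm tries $m$ arms in expectation. Its first pulls alone give a loss of at least $m/3$ for $x^2$. With probability at least $1/2$, it sees no rank below $1/(2m)$, so its loss for $x$ is at least $T/(4m)$. The product of the two ratios is at least $cT^{1/6}/(\log\log T)^2$, which proves the claim. ∎

## Appendix B: Proofs of Technical Lemmas

*Proof of Lemma A.1.* By (3), a mean of at least $h_j+\sigma_j$ is at least $h_l+\sigma_l$ for every $l\le j$. Each of these at most $K$ tests is failed with probability at most $\delta$, which proves the first claim. If $\lambda_\nu\ge h_j+\sigma_j$, the claim applies to all ranks up to $\nu$. Then $p_j\ge(1-K\delta)\nu\ge\nu/2$. ∎

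*Proof of Lemma A.2.* We have $|\mathcal S_r|\le\lceil2^{1-r}|\mathcal S_1|\rceil$. A round $r\ge2$ is played only if $|\mathcal S_{r-1}|\ge2$, which forces $2^{1-r}|\mathcal S_1|>1/2$. Hence $|\mathcal S_r|\le2^{2-r}|\mathcal S_1|$ in every round played. The bound on the number of pulls follows from $\sum_rr^52^{-r}<\infty$.

The rest is the argument of [8]. Let $e_r=\sigma_k/(4r^2)$, so that $2\sum_re_r<\sigma_k$. A block mean in round $r$ deviates by $e_r$ in a given direction with probability at most $\delta^r$. Let $x_r$ be the largest mean in $\mathcal S_r$, and assume inductively that $x_r\ge x-2\sum_{r'<r}e_{r'}$.

Suppose $|\mathcal S_r|\ge2$. Except with probability $3\delta^r$, both of the following hold, the second by Markov's inequality:

- a fixed best arm of $\mathcal S_r$ has block mean at least $x_r-e_r$;
- fewer than $|\mathcal S_r|/2$ arms have both mean below $x_r-2e_r$ and block mean at least $x_r-e_r$.

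Either the best arm is in the retained half, or every retained arm has block mean at least $x_r-e_r$. In both cases, some retained arm has mean at least $x_r-2e_r$ and block mean at least $x_r-e_r\ge x-\sigma_k\ge h_{k-1}$. This arm belongs to $\mathcal S_{r+1}$, which continues the induction.

If $|\mathcal S_r|=1$, the block mean is within $\sigma_k$ of the true mean except with probability $2\delta^r$. The total failure probability is at most $3\sum_r\delta^r\le6\delta$. ∎

*Proof of Lemma A.3.* We may assume $p>0$. Since $(s+1)\cdots(s+q)\le q!\,(s+1)^q$,
$$\mathbb E(s+1)^{-q}\le q!\sum_{n=0}^m\frac{m!\,p^n(1-p)^{m-n}}{(n+q)!\,(m-n)!}\le\frac{q!\,m!}{(m+q)!\,p^q}\le\frac{q!}{((m+1)p)^q}.$$
This is the first claim. For the second, $\mathbb E2^s=(1+p)^m\le2^{2mp}$. Markov's inequality then gives the bound $2^{-b}\le\delta$. ∎

*Proof of Lemma A.4.* Let $Y_k=2^{-k}W_{4^k}$. Then $Y_{k+1}=\frac12Y_k+\frac{\sqrt3}2Z$, where $Z$ is standard normal and independent of the first $4^k$ steps. We have $\mathbb Ee^{\sqrt3|Z|/2}\le2e^{3/8}\le3$, and $12e^{y/2}\le\frac12e^y+72$ for all $y$. Therefore
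$$z_{k+1}\le12\cdot4^k\,\mathbb E\big[\mathbf 1\{\tau>4^k\}e^{|Y_k|/2}\big]\le\tfrac12z_k+72\cdot4^k\,\mathbb P(\tau>4^k).$$
Also $z_0\le2e^{1/2}\le4\,\mathbb E\tau$, and $\sum_k4^k\mathbf 1\{\tau>4^k\}\le4\tau/3$. Summing over $k$ gives
$$\sum_kz_k\le\tfrac12\sum_kz_k+100\,\mathbb E\tau .$$
The sum is finite because $\tau$ is bounded, and the claim follows. ∎

*Proof of Lemma A.5.* Try new arms one at a time, using blocks of sizes $\lceil32j/u^2\rceil$ for $j=1,2,\dots$. Abandon an arm when a block mean is below $y+u/2$. Block $j$ falls on the wrong side of this threshold with probability at most $e^{-4j}$.

An arm of rank below $\rho$ is therefore kept forever with probability at least $1/2$, so at most $2/\rho$ arms are tried in expectation. Any other arm receives at most $C/u^2$ pulls in expectation. Wald's identity concludes the proof. ∎
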